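# A Short Proof of the Error Bound for Pseudo-Valid Cutting Planes in Two-Stage Mixed-Integer Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the error bound of Romeijnders and van der Laan (2020) for tight pseudo-valid cutting planes. The bound concerns two-stage mixed-integer stochastic programs with complete recourse, a dual feasible second-stage LP-relaxation, and a random right-hand side with a density and finite mean. It limits the error in the expected value function to a constant times the sum of the expected total variations of the one-dimensional conditional densities. The original proof rests on the asymptotic periodicity of mixed-integer value functions. We use subadditivity instead, which bounds the second differences of the expected value function. A reflection argument then carries the agreement on a full-dimensional grid over to the whole space, up to the stated error. The constant is explicit, the recourse matrix need not be integer, and the accompanying lower bound for cuts that are not tight follows as well.

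**Keywords:** stochastic programming • integer programming • convex approximations • subadditivity • total variation

## 1. Introduction

Planning under uncertainty often calls for corrective actions that come in whole units, such as extra shifts or vehicles. The resulting mixed-integer stochastic programs (MISPs) usually have nonconvex objectives. Exact methods include the integer L-shaped method (Laporte and Louveaux 1993), dual decomposition (Carøe and Schultz 1999), and branch-and-bound (Ahmed et al. 2004). An alternative is to solve a convex approximation and to bound its error, as in Klein Haneveld et al. (2006) and Romeijnders et al. (2015, 2016).

Romeijnders and van der Laan (2020) obtain convex approximations from *pseudo-valid* cutting planes. These are affine in the first-stage decisions and need to be valid only on a grid. Their main result, theorem 2 of that paper, applies to cuts that are also *tight* on the grid. It bounds the approximation error uniformly by the total variations of the conditional densities of the random right-hand side.

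Their proof starts from the basis decomposition theorem of Walkup and Wets (1969) and the asymptotic periodicity theorem of Romeijnders et al. (2016). It identifies regions on which the approximating value function is affine, and covers the remaining points by hyperslices. There it bounds the error using a convexity argument and proximity results (Blair and Jeroslow 1979, Cook et al. 1986). Two further theorems of Romeijnders et al. (2016), on periodic integrands and on the probability of hyperslices, complete the argument.

We know of no other proof of this theorem. Bounds of the same form for other approximations appear in van der Laan and Romeijnders (2021). Van Beesten and Romeijnders (2022) make the dependence of such bounds on the cost vector explicit, again through asymptotic periodicity. Kryeziu (2026) bounds expected residuals on a box by integration by parts. That approach needs the residual to have zero averages along coordinate lines, and incurs an additional term otherwise.

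Our proof needs none of these results. We take expectations first, and never compare the two value functions off the grid for an individual scenario. Because the second-stage value function is subadditive, its increments over a fixed step are bounded. A second difference of the expected value function is the integral of such an increment against the difference between the density and a translate of it. The approximation error is therefore nearly midpoint convex. As it vanishes on the grid, it is small everywhere.

The tools are classical. Subadditivity of value functions is a basic fact of integer programming (Blair and Jeroslow 1977), and local boundedness of measurable subadditive functions is treated by Hille and Phillips (1957). Moving a difference onto the density is the device behind randomized smoothing of Lipschitz functions (Duchi et al. 2012). The reflection argument comes from the theory of exactly and approximately midpoint convex functions (Bernstein and Doetsch 1915, Ng and Nikodem 1993). An error-free relative of it is lemma 1 of Romeijnders and van der Laan (2020). What is new here, to our knowledge, is that these tools suffice for the theorem. We prove each of them in the form we need.

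Under the assumptions of the original theorem (Assumption 1 below), this paper contributes the following.

- We prove the error bound for tight pseudo-valid cuts, and the lower bound for cuts that are not tight, by one elementary argument.
- We obtain an explicit constant that depends only on the second-stage data and the grid spacing.
- We do not need an integer recourse matrix, which the periodicity theorem requires.

Section 2 introduces the model and the cuts. Section 3 uses simple integer recourse to show what order of error to expect. Section 4 states and proves the general bound, Section 5 evaluates it in two examples, and Section 6 concludes.

## 2. Problem Definition and Approximation

### 2.1. Problem Definition

We study the problem
$$\min_{x,z}\{c^\top x+Q(z): z=Tx,\ x\in X\},$$
in which the *expected value function* is
$$Q(z):=\mathbb E_\omega[V(\omega-z)],\qquad z\in\mathbb R^m .$$
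Here $\omega$ is a random vector with support $\Omega\subset\mathbb R^m$. The *second-stage value function* is
$$V(s):=\inf_y\{q^\top y: Wy=s,\ y\in Y\},\qquad s\in\mathbb R^m,$$
with $Y:=\mathbb Z_+^{p}\times\mathbb R_+^{n-p}$, $q\in\mathbb R^n$, and $W\in\mathbb R^{m\times n}$. Romeijnders and van der Laan (2020) write $v(\omega,z)$ for $V(\omega-z)$. We use an infimum because the minimum need not be attained when $W$ is irrational. Their standing assumption, which we adopt, is the following.

**Assumption 1.** The data satisfy three conditions:

- (i) every $s\in\mathbb R^m$ equals $Wy$ for some $y\in Y$;
- (ii) $W^\top\lambda\le q$ for some $\lambda\in\mathbb R^m$;
- (iii) $\mathbb E_\omega|\omega_i|<\infty$ for $i=1,\dots,m$.

By (ii), we have the weak duality inequality
$$q^\top y\ge\lambda^\top Wy,\qquad y\in\mathbb R^n_+. \tag{1}$$

### 2.2. Pseudo-Valid Cutting Planes

The next two definitions are due to Romeijnders and van der Laan (2020).

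**Definition 1.** Given cuts $\hat W(\omega)y\ge\hat b(\omega)-\hat T(\omega)z$, let
$$\hat v(\omega,z):=\inf_y\{q^\top y: Wy=\omega-z,\ \hat W(\omega)y\ge\hat b(\omega)-\hat T(\omega)z,\ y\in\mathbb R^n_+\}.$$
The corresponding *cutting plane approximation* of $Q$ is $\hat Q(z):=\mathbb E_\omega[\hat v(\omega,z)]$, where $\hat v$ is understood to be measurable in $\omega$.

**Definition 2.** For $\alpha\in\mathbb R^m$ and $\beta_1,\dots,\beta_m>0$, consider the grid
$$G:=\{(\alpha_1+\beta_1l_1,\dots,\alpha_m+\beta_ml_m): l\in\mathbb Z^m\}.$$
The cuts are *pseudo-valid* on $G$ if, for all $\omega\in\Omega$ and $z\in G$, they hold at every $y\in Y$ with $Wy=\omega-z$. They are *tight* if, moreover, $\hat v(\omega,z)=V(\omega-z)$ for all $\omega\in\Omega$ and $z\in G$.

The original definition has integer spacings $\beta_i$, which we do not need. Their signs do not affect $G$, and they must be nonzero (Remark 1). We use only the following properties of the cuts.

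**Observation 1.** *Under Assumption 1, $\hat Q$ is a convex function from $\mathbb R^m$ to $(-\infty,+\infty]$. For pseudo-valid cuts $\hat Q\le Q$ on $G$, with equality if the cuts are tight.*

Indeed, the constraints in Definition 1 are jointly affine in $(y,z)$, so $\hat v(\omega,\cdot)$ is convex. By (1), $\hat v(\omega,z)\ge\lambda^\top(\omega-z)$, and this lower bound is integrable. Pseudo-validity gives $\hat v(\omega,z)\le V(\omega-z)$ for $z\in G$. Taking expectations gives the claims.

## 3. The Error for Simple Integer Recourse Models

The one-dimensional simple integer recourse model with unit cost has
$$V(s)=\min\{y: y-u=s,\ y\in\mathbb Z_+,\ u\in\mathbb R_+\}=\max\{0,\lceil s\rceil\}.$$
The cut $y\ge\lceil\omega\rceil-z$ is pseudo-valid and tight on $G=\mathbb Z$. Its error is governed by the following quantity.

**Definition 3.** The *total variation* $|\Delta|\phi$ of $\phi:\mathbb R\to\mathbb R$ is the supremum of $\sum_k|\phi(t_{k+1})-\phi(t_k)|$ over all finite increasing sequences $(t_k)$.

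For this cut and a density $f$ with $|\Delta|f\le4$, the results of Romeijnders et al. (2015) give $\|Q-\hat Q\|_\infty\le|\Delta|f/8$, where $\|\cdot\|_\infty$ is the supremum norm on the whole space. We do not use that bound. The next example shows that no tight cuts on $\mathbb Z$ can improve on it in general.

**Example 1.** Let $N$ be a positive integer and let $\omega$ be uniform on $[0,N+\frac12]$, so that $|\Delta|f=4/(2N+1)$. Then $Q(-k)=Q(0)+k$ for $k=0,1,2$. Any convex $\hat Q$ that agrees with $Q$ on $\mathbb Z$ is therefore affine on $[-2,0]$, and $\hat Q(-\frac12)=Q(0)+\frac12$. On the other hand, $Q(-\frac12)-Q(0)$ is the probability that the fractional part of $\omega$ exceeds $\frac12$, which is $N/(2N+1)$. Hence
$$\hat Q(-\tfrac12)-Q(-\tfrac12)=\frac1{2(2N+1)}=\frac{|\Delta|f}{8}.$$

**Remark 1.** A zero spacing cannot be allowed in Definition 2. The cut $y\ge\lceil\omega\rceil-2z$ is valid and tight on the degenerate grid $\{0\}$, yet $\hat Q(z)-Q(z)\to\infty$ as $z\to-\infty$. The original proof also requires nonzero spacings, because it uses grid boxes with interior points.

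## 4. The Error Bound for General MISPs

We state the results first, after fixing the quantities that appear in them.

**Definition 4.** Let $f$ be the density of $\omega$. Write $t_{-i}$ for $t$ with coordinate $i$ deleted, and $f_{-i}$ for the density of $\omega_{-i}$. Put $f_i(t_i|t_{-i}):=f(t)/f_{-i}(t_{-i})$ where the denominator is positive, and $f_i(t_i|t_{-i}):=0$ elsewhere. We write $f\in\mathcal H^m$ if every $f_i(\cdot|t_{-i})$ has finite total variation, and we then set
$$\tau_i(f):=\mathbb E_{\omega_{-i}}\big[|\Delta|f_i(\cdot|\omega_{-i})\big].$$

**Definition 5.** For the grid $G$ of Definition 2, let
$$H:=\prod_{i=1}^m\Big[-\frac{\beta_i}2,\frac{\beta_i}2\Big],\qquad M:=\sup_{h\in H}\{V(h)+V(-h)\}.$$

**Theorem 1.** *Let Assumption 1 hold, and let $\hat Q$ be obtained from cuts that are pseudo-valid and tight on $G$. Then $0\le M<\infty$, and for every $\omega$ with density $f\in\mathcal H^m$,*
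$$\|Q-\hat Q\|_\infty\le\frac M2\sum_{i=1}^m\beta_i\,\tau_i(f).$$
*In particular, for any $C>0$ with $C\ge\frac12M\max_i\beta_i$,*
$$\|Q-\hat Q\|_\infty\le C\sum_{i=1}^m\mathbb E_{\omega_{-i}}\big[|\Delta|f_i(\cdot|\omega_{-i})\big].$$

The last inequality is theorem 2 of Romeijnders and van der Laan (2020). The same proof gives their corollary 1, also with an explicit constant.

**Corollary 1.** *Let Assumption 1 hold, and let $\hat Q$ be obtained from cuts that are pseudo-valid on $G$, tight or not. Then for every $\omega$ with density $f\in\mathcal H^m$,*
$$Q(z)\ge\hat Q(z)-\frac M4\sum_{i=1}^m\beta_i\,\tau_i(f),\qquad z\in\mathbb R^m.$$

If some $\tau_i(f)$ is infinite, we read these bounds as vacuous.

Section 4.1 records basic properties of $V$, and Section 4.2 bounds the second differences of $Q$. The three auxiliary statements in these sections are proved in the appendix. Section 4.3 derives Theorem 1 and Corollary 1 from them.

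### 4.1. Properties of the Value Function

The sum of recourse actions for $s$ and $s'$ is a recourse action for $s+s'$. Apart from measurability and a growth bound, this is all we need to know about $V$.

**Lemma 1.** *Under Assumption 1, $V$ is Borel measurable, and there is a constant $K$ such that, for all $s,s'\in\mathbb R^m$,*
$$V(s+s')\le V(s)+V(s')\qquad\text{and}\qquad\lambda^\top s\le V(s)\le K(1+\|s\|).$$
*Consequently, $0\le M<\infty$, and $Q$ is finite and bounded on bounded sets.*

### 4.2. Second Differences of the Expected Value Function

A second difference of $Q$ involves two differencing operations. We apply one to $V$, where subadditivity controls it, and the other to the density.

**Proposition 1.** *Let Assumption 1 hold, and let $\omega$ have density $f$. Then for all $z,h\in\mathbb R^m$,*
$$|Q(z+h)-2Q(z)+Q(z-h)|\le\frac{V(h)+V(-h)}2\int_{\mathbb R^m}|f(t)-f(t-h)|\,dt .$$

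The integral is bounded by a standard inequality for functions of bounded variation.

**Lemma 2.** *If $f\in\mathcal H^m$ and every $\tau_i(f)$ is finite, then for all $h\in\mathbb R^m$,*
$$\int_{\mathbb R^m}|f(t)-f(t-h)|\,dt\le\sum_{i=1}^m|h_i|\,\tau_i(f).$$

### 4.3. Proof of the Error Bound

By a *cell* we mean a box $\prod_i[a_i,a_i+\beta_i]$ with $a\in G$. The cells cover $\mathbb R^m$, and their vertices lie in $G$. The proof uses two reflections: of a vertex in a nearby point, and of that point in the vertex.

**Proof of Theorem 1.** Lemma 1 gives $0\le M<\infty$. We may assume that every $\tau_i(f)$ is finite. Put
$$e:=\hat Q-Q,\qquad\varepsilon:=\frac M4\sum_{i=1}^m\beta_i\,\tau_i(f).$$
By Observation 1, $e\le0$ on $G$. On each cell, the convex function $\hat Q$ is at most its largest value at a vertex, which is finite, and $Q$ is bounded by Lemma 1. Thus $e$ is real-valued and bounded above on each cell.

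For $h\in H$, Proposition 1 and Lemma 2 give $Q(z+h)-2Q(z)+Q(z-h)\le\varepsilon$. The corresponding second difference of $\hat Q$ is nonnegative by convexity. Hence
$$2e(z)\le e(z+h)+e(z-h)+\varepsilon,\qquad z\in\mathbb R^m,\ h\in H. \tag{2}$$

*Upper bound.* Fix a cell $R$, and let $S:=\sup_R e$, a finite number. Given $z\in R$, round each coordinate to the nearer endpoint of its interval, breaking ties arbitrarily. This gives a vertex $g$ of $R$ with $h:=z-g\in H$. The point $z+h=g+2h$ also lies in $R$, because $h_i$ points from the endpoint $g_i$ into its interval and $|2h_i|\le\beta_i$. By (2),
$$2e(z)\le e(z+h)+e(g)+\varepsilon\le S+\varepsilon .$$
Taking the supremum over $z\in R$ yields $2S\le S+\varepsilon$, so $S\le\varepsilon$. As $R$ was arbitrary,
$$e\le\varepsilon\quad\text{on }\mathbb R^m. \tag{3}$$

*Lower bound.* Write any $z\in\mathbb R^m$ as $z=g+h$ with $g\in G$ and $h\in H$. Tightness gives $e(g)=0$. Applying (2) at $g$, and then (3), we find
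$$0=2e(g)\le e(z)+e(g-h)+\varepsilon\le e(z)+2\varepsilon .$$
Therefore $-2\varepsilon\le e\le\varepsilon$ everywhere, which proves the theorem. $\square$

**Proof of Corollary 1.** The claim is inequality (3), whose derivation did not use tightness. $\square$

**Remark 2.** The proof of Theorem 1 applies to any convex function $\hat Q:\mathbb R^m\to(-\infty,+\infty]$ that agrees with $Q$ on $G$. Moreover, bounded variation enters only through Lemma 2. Skipping that lemma, we obtain under Assumption 1, for any such $\hat Q$ and any density $f$,
$$\|Q-\hat Q\|_\infty\le M\sup_{h\in H}\int_{\mathbb R^m}|f(t)-f(t-h)|\,dt .$$

## 5. Examples of Explicit Error Bounds

Any choice of feasible recourse actions for the right-hand sides in $H$ gives an upper bound on $M$. We illustrate this for two models. In both, $\omega$ has a finite mean and a density $f\in\mathcal H^m$, and all grid spacings equal one.

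**Example 2.** For the simple integer recourse model of Section 3, $V(h)+V(-h)=1$ whenever $0<|h|\le\frac12$, and $V(0)=0$. Thus $M=1$, and every tight pseudo-valid approximation satisfies $\|Q-\hat Q\|_\infty\le|\Delta|f/2$. By Example 1, the factor $\frac12$ in Theorem 1 cannot be replaced by a number below $\frac18$.

**Example 3.** Romeijnders and van der Laan (2020) apply their cuts to the nurse scheduling model of Kim and Mehrotra (2015). Its second stage has the form
$$V(s)=\inf\{q^\top y+r_1^\top u_1+r_2^\top u_2: Wy-u_1+u_2=s,\ y\in\mathbb Z^n_+,\ u_1,u_2\in\mathbb R^m_+\},$$
with nonnegative costs. Choosing $y=0$ shows that $V(h)+V(-h)\le\sum_i(r_{1i}+r_{2i})|h_i|$. For cuts that are pseudo-valid and tight on $\mathbb Z^m$, Theorem 1 gives
$$\|Q-\hat Q\|_\infty\le\frac14\Big(\sum_{i=1}^m(r_{1i}+r_{2i})\Big)\sum_{i=1}^m\tau_i(f).$$
If the components of $\omega$ are independent and normal with standard deviations $\sigma_i$, then $\tau_i(f)=\sigma_i^{-1}\sqrt{2/\pi}$.

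## 6. Discussion

The error bound for tight pseudo-valid cutting planes follows from subadditivity of the second-stage value function, convexity of the approximation, and agreement on a grid. The polyhedral and periodic structure of the value function plays no part. The argument accordingly says nothing about the shape of $\hat v$ for a single scenario, which the original analysis does describe, and it does not construct tight cuts.

Two questions remain. We have shown only that the best factor in Theorem 1 lies between $\frac18$ and $\frac12$. In addition, Proposition 1 relies on complete recourse and on $Y$ being closed under addition. It would be useful to know which weaker conditions allow a similar estimate.

## Appendix

**Proof of Lemma 1.** Assumption 1(i) and inequality (1) give $\lambda^\top s\le V(s)<\infty$. Subadditivity follows from $Y+Y\subset Y$. For $a\in\mathbb R$, the set $\{s:V(s)<a\}$ is the image under $W$ of $\{y\in Y:q^\top y<a\}$. The latter is a countable union of compact sets, and hence so is its image. Thus $V$ is Borel measurable.

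The compact sets $\{Wy: y\in Y,\ \|y\|\le k\}$, $k\in\mathbb N$, cover $\mathbb R^m$. By the Baire category theorem, one of them contains an open ball $B$, and $V\le k\|q\|$ on $B$. By subadditivity, $V\le k\|q\|+V(t)$ on each translate $t+B$. Finitely many translates cover the closed unit ball, so $V\le K$ on that ball for some $K\ge0$. With $N:=\lfloor\|s\|\rfloor+1$, we obtain
$$V(s)\le N\,V(s/N)\le K(1+\|s\|).$$
The two bounds on $V$ give $0\le M<\infty$. Together with Assumption 1(iii), they show that $Q$ is finite and bounded on bounded sets. $\square$

**Proof of Proposition 1.** Let $D(t):=V(t-z-h)-V(t-z)$. By subadditivity,
$$-V(h)\le D(t)\le V(-h),\qquad t\in\mathbb R^m.$$
Moreover, $Q(z+h)-Q(z)=\mathbb E_\omega[D(\omega)]$ and $Q(z)-Q(z-h)=\mathbb E_\omega[D(\omega+h)]$. The density of $\omega+h$ is $f(\cdot-h)$, and both densities integrate to one. For any constant $\gamma$, therefore,
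$$Q(z+h)-2Q(z)+Q(z-h)=\int_{\mathbb R^m}\big(D(t)-\gamma\big)\big(f(t)-f(t-h)\big)\,dt .$$
Take $\gamma$ to be the midpoint of $[-V(h),V(-h)]$. Then $|D-\gamma|\le\frac12(V(h)+V(-h))$, and the claim follows. $\square$

**Proof of Lemma 2.** For $\phi:\mathbb R\to\mathbb R$ of finite total variation and $a>0$,
$$\int_{\mathbb R}|\phi(t)-\phi(t-a)|\,dt=\int_0^a\sum_{k\in\mathbb Z}\big|\phi(t+ka)-\phi(t+(k-1)a)\big|\,dt\le a\,|\Delta|\phi .$$
The left-hand side is unchanged when $a$ is replaced by $-a$. Apply this to $\phi=f_i(\cdot|t_{-i})$, multiply by $f_{-i}(t_{-i})$, and integrate over $t_{-i}$. Since $f(t)=f_i(t_i|t_{-i})f_{-i}(t_{-i})$ almost everywhere, this proves the lemma for shifts along coordinate $i$. For a general $h$, shift one coordinate at a time, and use the triangle inequality and the translation invariance of the integral. $\square$

## References

- Ahmed S, Tawarmalani M, Sahinidis NV (2004) A finite branch-and-bound algorithm for two-stage stochastic integer programs. *Math. Programming* 100(2):355–377.
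- Bernstein F, Doetsch G (1915) Zur Theorie der konvexen Funktionen. *Math. Ann.* 76(4):514–526.
- Blair CE, Jeroslow RG (1977) The value function of a mixed integer program: I. *Discrete Math.* 19(2):121–138.
- Blair CE, Jeroslow RG (1979) The value function of a mixed integer program: II. *Discrete Math.* 25(1):7–19.
- Carøe CC, Schultz R (1999) Dual decomposition in stochastic integer programming. *Oper. Res. Lett.* 24(1–2):37–45.
- Cook W, Gerards AMH, Schrijver A, Tardos É (1986) Sensitivity theorems in integer linear programming. *Math. Programming* 34(3):251–264.
- Duchi JC, Bartlett PL, Wainwright MJ (2012) Randomized smoothing for stochastic optimization. *SIAM J. Optim.* 22(2):674–701.
- Hille E, Phillips RS (1957) *Functional Analysis and Semi-Groups* (American Mathematical Society, Providence, RI).
- Kim K, Mehrotra S (2015) A two-stage stochastic integer programming approach to integrated staffing and scheduling with application to nurse management. *Oper. Res.* 63(6):1431–1451.
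- Klein Haneveld WK, Stougie L, van der Vlerk MH (2006) Simple integer recourse models: Convexity and convex approximations. *Math. Programming* 108(2–3):435–473.
- Kryeziu A (2026) Residual centering and error bounds for convex approximation of mixed-integer recourse. Preprint, arXiv:2608.00245.
- Laporte G, Louveaux FV (1993) The integer L-shaped method for stochastic integer programs with complete recourse. *Oper. Res. Lett.* 13(3):133–142.
- Ng CT, Nikodem K (1993) On approximately convex functions. *Proc. Amer. Math. Soc.* 118(1):103–108.
- Romeijnders W, van der Laan N (2020) Pseudo-valid cutting planes for two-stage mixed-integer stochastic programs with right-hand-side uncertainty. *Oper. Res.* 68(4):1199–1217.
- Romeijnders W, van der Vlerk MH, Klein Haneveld WK (2015) Convex approximations for totally unimodular integer recourse models: A uniform error bound. *SIAM J. Optim.* 25(1):130–158.
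- Romeijnders W, Schultz R, van der Vlerk MH, Klein Haneveld WK (2016) A convex approximation for two-stage mixed-integer recourse models with a uniform error bound. *SIAM J. Optim.* 26(1):426–447.
- van Beesten ER, Romeijnders W (2022) Parametric error bounds for convex approximations of two-stage mixed-integer recourse models with a random second-stage cost vector. Preprint, arXiv:2206.01605.
- van der Laan N, Romeijnders W (2021) A loose Benders decomposition algorithm for approximating two-stage mixed-integer recourse models. *Math. Programming* 190:761–794.
- Walkup DW, Wets RJ-B (1969) Lifting projections of convex polyhedra. *Pacific J. Math.* 28(2):465–475.
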